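\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\R{{\mathbb R}}
\def\bX{{\mathbf X}}
\def\bV{{\mathbf V}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bc{{\mathbf c}}
\def\be{{\mathbf e}}
\def\bff{{\mathbf f}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}

\begin{document}

\title{The size of elementary classifiers\\ for repeated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic elementary classifier assigns one of $M$ labels to each of $t$ repeated observations in $\R^d$, and the most frequent label is chosen.
Afser, Gy\"orfi and Walk proved that the error probability is exponentially small in $t$ if, in every class, the correct label is strictly more likely than any other.
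We determine how large the elementary classifier must be for this.
For any pairwise distinct class densities, a tree with hyperplane splits and at most $M^2/(2d)+6M$ leaves suffices, and for some densities $M(M-3)/(2d)$ leaves are necessary.
For equally likely classes, the best tree with at most $K$ leaves and the best $t$, the worst-case error probability is $(1-\sqrt{2dK}/M)^+$ up to an additive term $(6d+1)/M$.
The bounds on the size extend to weighted prototype classifiers, with $d+1$ in place of $d$ in the lower bound.
As a consequence, a strictly envy-free division of an interval among $M$ players with distinct nonatomic probability measures takes $M^2/2+O(M)$ cuts in the worst case.
\end{abstract}

\section{Introduction}

Let $(\bX,Y)$ be a random pair with feature vector $\bX\in\R^d$ and label $Y\in\{1,\dots,M\}$, $M\ge2$.
Write $\nu_j$ for the distribution of $\bX$ in class $j$.
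Unless stated otherwise, $\nu_1,\dots,\nu_M$ are pairwise distinct and have Lebesgue densities $f_1,\dots,f_M$.
The label is to be inferred from $\bV_1,\dots,\bV_t$, which, given $Y=j$, are independent with distribution $\nu_j$.

Afser, Gy\"orfi and Walk \cite{AGW} apply an elementary classifier $g:\R^d\to\{1,\dots,M\}$ to each observation and take a vote:
\[
\tilde g_t=\mathop{\rm arg\,max}_j\sum_{i=1}^t\IND_{g(\bV_i)=j},
\]
with ties resolved in favor of the smallest label.
Put $p_{j,\ell}=\nu_j\{g=\ell\}$.
Their Theorem 1 states that
\begin{equation}\label{cond}
p_{j,j}>p_{j,\ell}\qquad\mbox{for all } j\ne\ell
\end{equation}
implies
\[
\PROB\{\tilde g_t\ne Y\}\le\max_j\sum_{\ell\ne j}\left(1-(\sqrt{p_{j,j}}-\sqrt{p_{j,\ell}})^2\right)^t.
\]
Condition (\ref{cond}) is also necessary for all conditional error probabilities to tend to zero.
Indeed, if $p_{j,\ell}\ge p_{j,j}$ for some $\ell\ne j$, then class $j$ is recognized with limiting probability at most $1/2$.
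See also Aeeneh, Zlatanov and Yu \cite{AZY}.

The attraction of this theorem is that repetition may compensate for a crude $g$.
In this paper we determine how crude $g$ can be.
We consider classifiers that are constant on each of $K$ cells, where several cells may carry the same label.
Clearly, (\ref{cond}) requires $K\ge M$.
We show that for trees with hyperplane splits the worst-case number of cells is
\[
\frac{M^2}{2d}+O(M),
\]
with an absolute constant in the remainder.
The lower bound has a strong form: for suitable densities and equally likely classes, a vote based on $K$ leaves is correct with probability at most $(\sqrt{2dK}+4)/M$, however large $t$ is.
With one prototype per class this probability is $O(\sqrt{d/M})$.
The upper bounds are existence results for known densities. They give a positive error exponent but no estimate of it.

Condition (\ref{cond}) also occurs in fair division.
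If player $j$ receives the set $\{g=j\}$ and values sets by $\nu_j$, then (\ref{cond}) says that the division is strictly (or strongly) envy-free.
The existence of such divisions, with no limit on the number of pieces, is treated by Barbanel \cite{Bar}.
On an interval, Stromquist \cite{Str} and Woodall \cite{Woo} obtained the weak inequalities $p_{j,j}\ge p_{j,\ell}$ with $M-1$ cuts, while Alon \cite{Alo} obtained $p_{j,\ell}=1/M$ for all $j,\ell$ with $M(M-1)$ cuts.
Jank\'o et al.\ \cite{JJSY} characterized when the weaker strict condition $p_{j,j}>1/M$ can be met with connected pieces.
For weak envy-freeness together with an equal-share constraint, Barman et al.\ \cite{BELS} and Kawase, Roy and Sanpui \cite{KRS} gave the lower bound $2M-2$.
We know of no earlier superlinear lower bound for (\ref{cond}), even for $d=1$.

Section 2 gives the example and reduces its analysis to a counting problem.
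Section 3 proves the lower and upper bounds for trees, and Section 4 deals with prototypes.
Section 5 treats general convex cells and the division of an interval.

\section{A lower bound for repeated observations}

Let $B_1,\dots,B_M$ be disjoint closed balls with centers $\bc_1,\dots,\bc_M$ and common radius $\rho$.
Let $\varphi_j$ be a density that vanishes outside $B_j$.
For an arbitrary density $f_0$ and $0<\beta\le1$, put
\begin{equation}\label{ex}
f_j=(1-\beta)f_0+\frac{\beta}{M-1}\sum_{i\ne j}\varphi_i,\qquad j=1,\dots,M.
\end{equation}
Thus class $j$ is marked by a lack of mass in $B_j$.
These densities can be smooth, positive, and as close to $f_0$ in $L_1$ as we wish.
The example is modeled on the complements of singletons, a standard concept class that is hard to teach by positive examples.
The ordering of the classes in the proof below is akin to preference-based teaching, see Gao et al.\ \cite{GRSZ}.

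Given a finite partition of $\R^d$ and $S\subseteq\{1,\dots,M\}$, let $I(S)$ be the number of pairs $(j,C)$ such that $j\in S$ and the cell $C$ meets $B_j$.

\begin{theorem}\label{low}
Let the class densities be given by (\ref{ex}), and let $g$ be constant on each cell of a measurable partition with $K$ cells.

\noindent\textbf{a)} If $g$ satisfies (\ref{cond}), then $I(\{1,\dots,M\})\ge\binom M2$.

\noindent\textbf{b)} For every $t\ge1$,
\[
\sum_{j=1}^M\PROB\{\tilde g_t=j\mid Y=j\}\le1+\max\left\{|S|:\binom{|S|}2\le I(S)\right\}.
\]

\noindent\textbf{c)} Suppose that, for some $D\ge1$,
\begin{equation}\label{inc}
I(S)\le|S|+D(K-1)\qquad\mbox{for all } S.
\end{equation}
Then
\begin{equation}\label{acc}
\sum_{j=1}^M\PROB\{\tilde g_t=j\mid Y=j\}\le\sqrt{2DK}+4\qquad\mbox{for all } t,
\end{equation}
and (\ref{cond}) is possible only if
\begin{equation}\label{size}
K\ge\frac{M(M-3)}{2D}+1.
\end{equation}
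\end{theorem}

\begin{proof}
Put $\gamma=\beta/(M-1)$, $A_\ell=\{g=\ell\}$ and
\[
m_\ell=\int_{A_\ell}\Big((1-\beta)f_0+\gamma\sum_{i=1}^M\varphi_i\Big).
\]
Then $\sum_\ell m_\ell=1+\gamma$ and $p_{j,\ell}=m_\ell-\gamma\int_{A_\ell}\varphi_j$. Hence
\begin{equation}\label{key}
p_{j,j}\le m_j,\qquad\mbox{and}\qquad p_{j,\ell}=m_\ell\ \mbox{ if } A_\ell\cap B_j=\emptyset.
\end{equation}

\textbf{a)} Write a pair of labels as $\{j,\ell\}$ with $m_\ell\ge m_j$.
By (\ref{cond}) and (\ref{key}), some cell with label $\ell$ meets $B_j$.
Different pairs of labels give different pairs $(j,C)$.

\textbf{b)} We compare all classes with a single auxiliary experiment.
Let $\ell_0$ maximize $m_\ell$.
Then $m_{\ell_0}\ge(1+\gamma)/M\ge\gamma$, so $\sum_{\ell\ne\ell_0}m_\ell\le1$.
Choose disjoint intervals $J_\ell\subseteq[0,1]$ of length $m_\ell$, $\ell\ne\ell_0$.
Draw $t$ independent uniform points from $[0,1]$, and let $N_\ell$ be the number of them in $J_\ell$.
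Say that $j$ beats $\ell$ if $N_j>N_\ell$, or if $N_j=N_\ell$ and $j<\ell$.
For $j\ne\ell_0$, set
\[
R_j=\{\ell\notin\{j,\ell_0\}:A_\ell\cap B_j=\emptyset\},
\]
and let $S$ be the random set of those $j\ne\ell_0$ that beat every member of $R_j$.

Fix $j\ne\ell_0$, and let $N_j'\le N_j$ count the points in a subinterval of $J_j$ of length $p_{j,j}$.
By (\ref{key}), given $Y=j$, the votes for $j$ and for the labels in $R_j$ have the same joint distribution as $N'_j$ and $(N_\ell)_{\ell\in R_j}$.
Therefore
\[
\PROB\{\tilde g_t=j\mid Y=j\}\le\PROB\{j\in S\},
\]
and the sum over all $M$ classes is at most $1+\EXP|S|$.

Of any two members of $S$, one beats the other.
If $j,\ell\in S$ and $\ell$ beats $j$, then $\ell\notin R_j$, so a cell with label $\ell$ meets $B_j$.
Thus $\binom{|S|}2\le I(S)$ for every outcome of the experiment.

\textbf{c)} Under (\ref{inc}), the inequality $\binom{|S|}2\le I(S)$ gives $|S|(|S|-3)\le2D(K-1)$, and so $|S|\le3+\sqrt{2DK}$.
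Now apply a) and b).
\end{proof}

The proof uses the exact equalities in (\ref{key}).
If each $f_j$ is changed by at most $\eta$ in $L_1$, then each probability in (\ref{acc}) changes by at most $t\eta/2$.
For such densities the bound therefore remains nearly valid as long as $t\ll1/\eta$.

\section{Tree classification}

A tree partition is obtained from $\R^d$ by repeatedly splitting one cell in two by a hyperplane.
The final cells are the leaves, and a tree classifier is constant on each leaf, see Chapter 20 of Devroye, Gy\"orfi and Lugosi \cite{DGL}.
The tree is axis-parallel if each hyperplane is orthogonal to a coordinate axis.
We call $\bc_1,\dots,\bc_M$ generic if their $Md$ coordinates are algebraically independent over the rationals.

\begin{theorem}\label{treelow}
In (\ref{ex}), let the centers be generic, and let $\rho$ be small enough, depending only on the centers.
Then the conclusions (\ref{acc}) and (\ref{size}) of Theorem \ref{low}c hold with $D=d$ for all tree classifiers with $K$ leaves, and with $D=1$ for the axis-parallel ones.
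\end{theorem}

\begin{proof}
For small $\rho$, any $d+1$ points taken from different balls are affinely independent, and the projections of the balls to each axis are disjoint.
So a hyperplane meets at most $d$ balls, and an axis-parallel one meets at most one.
Before the first split, $I(S)=|S|$.
A split increases $I(S)$ by the number of $j\in S$ such that $B_j$ meets both new cells, and such a ball meets the hyperplane.
There are $K-1$ splits, which proves (\ref{inc}).
\end{proof}

We turn to the upper bound.
The first step shows that it is enough to create strict inequalities on a small part of the space.
We use the theorem of Stromquist \cite{Str} and Woodall \cite{Woo}: for finite nonatomic measures $\mu_1,\dots,\mu_M$ on $[0,1]$, there is a partition into intervals $J_1,\dots,J_M$, possibly empty and in some order, such that $\mu_j(J_j)\ge\mu_j(J_\ell)$ for all $j,\ell$.
(Zero measures impose no condition, and the others can be normalized.)

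\begin{prop}\label{complete}
Let $L_1,\dots,L_M$ be disjoint unions of leaves of a tree, with $\nu_j(L_j)>\nu_j(L_\ell)$ for all $j\ne\ell$.
Then at most $M-1$ further axis-parallel splits yield a tree classifier satisfying (\ref{cond}).
\end{prop}

\begin{proof}
Let $C_1,\dots,C_N$ be the unused leaves; we may assume that $N\ge1$.
For $\bx\in C_k$, put $\theta(\bx)=(k-1+\Phi(x^{(1)}))/N$, where $x^{(1)}$ is the first coordinate and $\Phi$ is the standard normal distribution function.
The measures $\mu_j=\nu_j\circ\theta^{-1}$ are nonatomic.
Take intervals $J_\ell$ as above, and let $g=\ell$ on $L_\ell\cup\theta^{-1}(J_\ell)$.
Then $p_{j,\ell}=\nu_j(L_\ell)+\mu_j(J_\ell)$, which gives (\ref{cond}).
Each of the at most $M-1$ cut points splits at most one leaf, orthogonally to the first axis.
\end{proof}

The second step solves a finite dimensional version of the problem.
The triangular pattern of zeros in it produces the factor $1/2$ in the final bound.

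\begin{prop}\label{vec}
Let $\bv_1,\dots,\bv_M\in[0,\infty)^r$ be nonzero, pairwise nonproportional vectors that span $\R^r$.
Then there are $\bu_1,\dots,\bu_M\in[0,\infty)^r$ such that
\[
(\bv_j,\bu_j)>(\bv_j,\bu_\ell)\qquad\mbox{for all } j\ne\ell,
\]
and, for each $0\le i<r$, at most $M-i$ of them have a nonzero coordinate with index larger than $i$.
\end{prop}

\begin{proof}
At stage $i=0,\dots,r$, consider the labels $j$ for which $(v_{j,1},\dots,v_{j,i})$ is nonzero.
Put two of them into the same group if these truncated vectors are proportional.
The truncated vectors span $\R^i$, so there are at least $i$ groups.
For each group $G$ we construct a nonnegative vector $\bu_G$, supported on the first $i$ coordinates, such that
\begin{equation}\label{ind}
(\bv_j,\bu_G)>0\quad\mbox{and}\quad(\bv_j,\bu_G)>(\bv_j,\bu_{G'})\qquad\mbox{for } j\in G,\ G'\ne G.
\end{equation}
At stage $0$ there are no groups.

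Let $G$ be a group at stage $i<r$, and let $c\le i$ be the index of the first nonzero coordinate of its members.
Let $\alpha_0<\dots<\alpha_m$ be the values of $v_{j,i+1}/v_{j,c}$, $j\in G$.
They divide $G$ into groups $G_0,\dots,G_m$ of stage $i+1$.
With the unit vectors $\be_1,\dots,\be_r$ and $\epsilon>0$, put
\[
\bu_{G_k}=\bu_G+\epsilon^2\left(2(\alpha_k-\alpha_0)\be_{i+1}+(\alpha_m^2-\alpha_k^2)\be_c\right).
\]
For $j\in G_k$ and $k'\ne k$,
\[
(\bv_j,\bu_{G_k}-\bu_{G_{k'}})=\epsilon^2v_{j,c}(\alpha_k-\alpha_{k'})^2>0.
\]
The labels whose first nonzero coordinate is $i+1$, if any, form one new group, which receives $\epsilon\be_{i+1}$.
For a member of this group, the inner product with its own vector is a positive multiple of $\epsilon$, while those with the other vectors are $O(\epsilon^2)$.
All remaining inequalities of stage $i+1$ follow from (\ref{ind}) by continuity if $\epsilon$ is small.

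At stage $r$ the groups are the singletons, which defines $\bu_1,\dots,\bu_M$.
Start from any group of stage $i$ and always pass to the subgroup $G_0$.
Then only multiples of $\be_c$, with $c\le i$, are added.
So at least $i$ of the final vectors are supported on the first $i$ coordinates.
\end{proof}

It remains to realize the vectors $\bu_\ell$ by cells.
A small box realizes one coordinate.
A thin layer whose thickness is an affine function will realize $d$ coordinates at once.

\begin{theorem}\label{up}
For any pairwise distinct densities $f_1,\dots,f_M$ on $\R^d$, condition (\ref{cond}) is satisfied by

\noindent\textbf{a)} an axis-parallel tree classifier with at most $M(M+1)/2+(2d+1)M$ leaves;

\noindent\textbf{b)} a tree classifier with at most $M^2/(2d)+6M$ leaves.
\end{theorem}

\begin{proof}
Number the classes so that $f_1,\dots,f_r$ is a basis of the span of the densities in $L_1$, and put $\bff=(f_1,\dots,f_r)^\top$.
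Take finite nonnegative Borel versions for which the linear relations among the densities hold everywhere.
For each proper subspace $W\subset\R^r$, the set $\{\bff\notin W\}$ has positive measure.
By Fubini's theorem, induction and symmetry, the tuples $(\bx_1,\dots,\bx_r)$ with
\begin{equation}\label{det}
\det(\bff(\bx_1),\dots,\bff(\bx_r))\ne0,\qquad x_1^{(1)}<\dots<x_r^{(1)},
\end{equation}
form a set of positive measure.

\textbf{a)} Choose such a tuple consisting of Lebesgue points of $\bff$, and put $v_{j,i}=f_j(\bx_i)$.
By (\ref{det}), the map $f_j\mapsto\bv_j$ extends to a linear isomorphism from the span onto $\R^r$.
Distinct probability densities are not proportional, so Proposition \ref{vec} applies.
With its vectors, set $T_{i,\ell}=\sum_{k\le\ell}u_{k,i}$, $T_{i,0}=0$, and
\[
L_\ell=\bigcup_{i=1}^r\left(\bx_i+\delta\big((T_{i,\ell-1},T_{i,\ell}]\times[0,1]^{d-1}\big)\right).
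\]
As $\delta\to0$, we have $\delta^{-d}\nu_j(L_\ell)\to(\bv_j,\bu_\ell)$.
Hence the inequalities required in Proposition \ref{complete} hold for small $\delta$.

The pieces at $\bx_i$ form a box with at most $M-i+1$ nonempty slices.
Separate the $r$ boxes by hyperplanes orthogonal to the first axis, cut out each box by $2d$ splits, and cut it into its slices.
This gives at most $2dM+M(M+1)/2$ leaves, and Proposition \ref{complete} adds fewer than $M$.

\textbf{b)} The case $d=1$ follows from a). Assume first that $2\le d\le M$.

{\em Step 1: choice of hyperplanes.}
Put $n=\lceil r/d\rceil$.
Extend the tuples in (\ref{det}) to tuples of $nd$ points with increasing first coordinates. These again form a set of positive measure.
Divide the indices into $n$ consecutive blocks of length $d$, and let $b(i)$ be the block of $i$.
Write $\bx=(\by,z)$ with $\by\in\R^{d-1}$.
For almost every tuple, each block $b$ has the following properties.
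\begin{enumerate}
\item[(i)] Its points $\by_i$ are affinely independent. So there is a unique affine function $\zeta_b(\by)=c+(\bw,\by)$ with $\zeta_b(\by_i)=z_i$ in the block.
\item[(ii)] The function $\bff_b(\by)=\bff(\by,\zeta_b(\by))$ is integrable, and
\[
\int_0^\delta\!\int\|\bff(\by,\zeta_b(\by)+s)-\bff_b(\by)\|\,d\by\,ds=o(\delta)\qquad(\delta\to0).
\]
\item[(iii)] Each $\by_i$ of the block is a Lebesgue point of $\bff_b$.
\end{enumerate}
Property (i) is clear.
For fixed affinely independent $\by_i$, the $d$ numbers $z_i$ and the pair $(c,\bw)$ are related by a linear bijection, so null sets may be computed in the variables $((\by_i),c,\bw)$.
For every $\bw$, (ii) holds for almost all $c$, by the Lebesgue differentiation theorem for the integrable $L_1$-valued function $c\mapsto\bff(\cdot,c+(\bw,\cdot))$.
For each such $(c,\bw)$, (iii) holds for almost all $(\by_i)$.
Fix a tuple satisfying (\ref{det}) and (i)--(iii).

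{\em Step 2: choice of bases for the layers.}
Let $\Delta_b\subset\R^{d-1}$ be the simplex spanned by the $\by_i$ of block $b$.
Let $\lambda_i$ be the barycentric coordinate of $\Delta_{b(i)}$ that belongs to $\by_i$.
For $0<\eta<1/2$, introduce the corners
\[
E_k=\{\by\in\Delta_{b(k)}:\lambda_k(\by)>1-\eta\},\qquad k=1,\dots,r,
\]
which are disjoint.
For $J\subseteq\{1,\dots,r\}$, let $F_b^J$ be $\Delta_b$ with its corners $E_k$, $k\in J$, removed.
Let $Q_J$ be the $r\times r$ matrix with columns
\[
Q_J\be_i=\int_{F^J_{b(i)}}\lambda_i\bff_{b(i)}\,d\by.
\]
We claim that some $Q_J$ is nonsingular if $\eta$ is small.

We have $Q_J=Q_\emptyset-\sum_{k\in J}Z_k$, where $Z_k\be_i=\int_{E_k}\lambda_i\bff_{b(k)}\,d\by$ if $b(i)=b(k)$, and $Z_k\be_i=0$ otherwise.
Expand the determinants by multilinearity in the columns.
In the alternating sum over $J$, only the terms that use every $Z_k$ survive, so
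\[
\sum_J(-1)^{|J|}\det Q_J=\sum_\sigma\det(Z_{\sigma(1)}\be_1,\dots,Z_{\sigma(r)}\be_r),
\]
where $\sigma$ runs over the permutations of $\{1,\dots,r\}$.
By (iii), $Z_k\be_i/{\rm vol}(E_k)\to\IND_{i=k}\bff(\bx_k)$ as $\eta\to0$.
Hence the right-hand side, divided by $\prod_k{\rm vol}(E_k)$, tends to the nonzero determinant in (\ref{det}).
This proves the claim.

Fix such $\eta$ and $J$, write $F_b=F_b^J$, and put
\[
v_{j,i}=\int_{F_{b(i)}}\lambda_i(\by)f_j(\by,\zeta_{b(i)}(\by))\,d\by\ge0,\qquad i=1,\dots,r.
\]
Since $Q_J$ is nonsingular, Proposition \ref{vec} applies as in a). Let $\bu_1,\dots,\bu_M$ be its vectors.

{\em Step 3: the layers.}
The affine functions
\[
T_{b,\ell}(\by)=\sum_{k\le\ell}\ \sum_{i\le r,\ b(i)=b}u_{k,i}\lambda_i(\by)
\]
are bounded on $F_b$ and satisfy $0=T_{b,0}\le T_{b,1}\le\dots\le T_{b,M}$ there.
Let $L_\ell$ be the union over $b$ of the layers
\[
\{(\by,z):\by\in F_b,\ \delta T_{b,\ell-1}(\by)<z-\zeta_b(\by)\le\delta T_{b,\ell}(\by)\}.
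\]
By (ii), as $\delta\to0$,
\[
\frac{\nu_j(L_\ell)}{\delta}\to\sum_{b=1}^n\int_{F_b}(T_{b,\ell}-T_{b,\ell-1})(\by)f_j(\by,\zeta_b(\by))\,d\by=(\bv_j,\bu_\ell).
\]
Thus $\nu_j(L_j)>\nu_j(L_\ell)$ for all $j\ne\ell$ if $\delta$ is small.

{\em Step 4: the number of leaves.}
Separate the blocks by hyperplanes orthogonal to the first axis.
In each block, cut out the stack of layers by $d$ splits for the facets of $\Delta_b$, one split for each removed corner, and two splits for the bottom and the top.
Each of these splits leaves one unused cell, and their total number is at most
\[
nd+r+2n\le(2M-1)+M+(M+1)=4M.
\]
Then cut each stack into its nonempty layers along the hyperplanes $z=\zeta_b(\by)+\delta T_{b,\ell}(\by)$.
By Proposition \ref{vec}, the number of layers is at most
\[
\sum_{b=1}^n(M-(b-1)d)=n\Big(M+\frac d2\Big)-\frac{dn^2}2\le\frac{(M+d/2)^2}{2d}\le\frac{M^2}{2d}+M.
\]
Proposition \ref{complete} adds fewer than $M$ leaves, and b) follows for $d\le M$.
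For $d=M$ there is one block and there are at most $M$ layers, so at most $6M$ leaves are used.

Finally, let $d>M$. Choose linear functionals on $\R^d$ one at a time.
If their joint distribution is the same in two classes, then by the Cram\'er--Wold theorem a further functional, necessarily independent of them, distinguishes these classes.
After at most $M-1$ steps all classes are distinguished.
Complete the functionals to a linear surjection onto $\R^M$.
The image distributions are distinct and have densities, so we can pull back a tree with at most $6M$ leaves from $\R^M$.
\end{proof}

The two bounds also determine what a smaller tree can achieve.
For equally likely classes, put
\[
P^*(M,d,K)=\sup_{f_1,\dots,f_M}\ \inf_g\ \inf_{t\ge1}\PROB\{\tilde g_t\ne Y\},
\]
where the densities are pairwise distinct and $g$ runs over the tree classifiers with at most $K$ leaves.

\begin{theorem}\label{minimax}
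For all $M\ge2$, $d\ge1$ and $K\ge1$,
\[
\left|P^*(M,d,K)-\Big(1-\frac{\sqrt{2dK}}M\Big)^+\right|\le\frac{6d+1}M.
\]
\end{theorem}

\begin{proof}
Theorem \ref{treelow} gives $P^*\ge1-(\sqrt{2dK}+4)/M$.
For the other direction, put $s=\min\{M,\lfloor\sqrt{2dK}-6d\rfloor\}$. It suffices to show that $P^*\le1-s/M$.
If $s\le1$, use a constant classifier.
Otherwise $s^2/(2d)+6s\le K$, and we apply Theorem \ref{up}b to the first $s$ classes.
The other labels receive no votes, and each of these $s$ classes is recognized with probability tending to one.
\end{proof}

The quadratic size is caused by reducing each observation to one label.
Afser, Gy\"orfi and Walk also consider rules that maximize $\sum_ih_j(\bV_i)$ for real utility functions $h_j$.
For these, a tree with at most $M$ leaves is always enough.
Indeed, as long as two classes give the same probability to every leaf, the Cram\'er--Wold theorem provides a split of some leaf that distinguishes them. At most $M-1$ such splits are needed.
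On a leaf $C$, let $h_j$ be the quadratic score $2\nu_j(C)-\sum_{C'}\nu_j(C')^2$ of Brier \cite{Bri}.
Then
\[
\EXP\{h_j(\bV_1)-h_\ell(\bV_1)\mid Y=j\}=\sum_C(\nu_j(C)-\nu_\ell(C))^2>0\qquad(j\ne\ell),
\]
and Hoeffding's inequality gives an exponential rate.

\section{Prototype classification}

A weighted prototype classifier has $K$ labeled prototypes $\bx_a$ with weights $w_a\in\R$.
It returns the label of the first $a$ that minimizes $\|\bx-\bx_a\|^2+w_a$.
Equivalently, it maximizes $h_a(\bx)$, where $h_1,\dots,h_K$ are arbitrary affine functions.
This includes multiclass linear classifiers and nearest prototype rules after any linear transformation of the features.

Many cells may now meet at one point, and there are no splits to count.
We use instead a theorem of Whiteley \cite{Whi} from scene analysis.
For a finite set $H$ of pairs $(j,a)$, let $v(H)$ and $k(H)$ be the numbers of different first and second entries.
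Consider the linear equations
\begin{equation}\label{lift}
h_a(\bc_j)=z_j,\qquad(j,a)\in H,
\end{equation}
whose unknowns are the $v(H)$ numbers $z_j$ and the $(d+1)k(H)$ coefficients of the affine functions $h_a$.
Whiteley proved that, for generic $\bc_j\in\R^d$, these equations are linearly independent if and only if
\begin{equation}\label{whi}
|H'|\le v(H')+(d+1)(k(H')-1)\qquad\mbox{for all nonempty } H'\subseteq H.
\end{equation}

\begin{theorem}\label{proto}
\textbf{a)} For any pairwise distinct densities, (\ref{cond}) is satisfied by a weighted prototype classifier with at most $M^2/(2d)+6M$ prototypes.

\noindent\textbf{b)} In (\ref{ex}), let the centers be generic, and let $\rho$ be small enough, depending only on the centers.
Then the conclusions (\ref{acc}) and (\ref{size}) of Theorem \ref{low}c hold with $D=d+1$ for all weighted prototype classifiers with $K$ prototypes.
\end{theorem}

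\begin{proof}
\textbf{a)} Take the tree of Theorem \ref{up}b, and let the affine function $\psi_q$ define the split at the node $q$.
For a leaf $a$, put
\[
h_a=\sum_q\pm\,\epsilon^{{\rm depth}(q)}\psi_q.
\]
The sum is over the internal nodes on the path to $a$, and the sign is that of $\psi_q$ on the side of $a$.
Let $\bx$ lie in the leaf $a$ and on no splitting hyperplane.
If the paths to $a$ and $b$ part at $q$, then
\[
h_a(\bx)-h_b(\bx)=\epsilon^{{\rm depth}(q)}\big(2|\psi_q(\bx)|+O(\epsilon)\big).
\]
So the prototype classifier converges to the tree classifier almost everywhere as $\epsilon\to0$.
The probabilities $p_{j,\ell}$ converge as well, and (\ref{cond}) holds for small $\epsilon$.

\textbf{b)} Both conclusions are trivial for $K>M^2$, so let $K\le M^2$.
We may assume that the functions $h_a$ are distinct, since a repeated one has an empty cell.
We verify (\ref{inc}) with $D=d+1$.

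Call a set $H$ of pairs full if $k(H)\ge2$ and $|H|\ge v(H)+(d+1)(k(H)-1)$.
If (\ref{inc}) fails for $S$, then the pairs $(j,a)$ such that $j\in S$ and the cell of $a$ meets $B_j$ form a full set.
Let $H$ be a minimal full subset.
Then
\[
|H|=v(H)+(d+1)(k(H)-1).
\]
Indeed, otherwise the deletion of one pair would preserve the defining inequality and leave more than $v(H)$ pairs, hence at least two cells.
Condition (\ref{whi}) holds with equality for subsets with one cell, and it holds by minimality for the other proper subsets.
Thus the solutions of (\ref{lift}) form a space of dimension $d+1$.
The solutions in which all the $h_a$ coincide already fill this space.

For the affine functions that occur in $H$, introduce the seminorms
\begin{align*}
N(h)&=\max\{|h_a(\bc_j)-h_b(\bc_j)|:(j,a),(j,b)\in H\},\\
R(h)&=\max_{a,b}\|\nabla h_a-\nabla h_b\|.
\end{align*}
We have shown that $N(h)=0$ only if these functions coincide, and then $R(h)=0$.
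Hence $R\le\kappa N$ for a finite $\kappa$.
There are finitely many possible sets $H$, so $\kappa$ can be chosen to depend only on the centers.

If the cells of $a$ and $b$ both meet $B_j$, then $h_a-h_b$ has a zero in $B_j$.
The functions of our classifier therefore satisfy $N(h)\le\rho R(h)\le\rho\kappa N(h)$.
For $\rho\kappa<1$ this gives $N(h)=0$, which contradicts their distinctness.
\end{proof}

In particular, take $\beta=1$, equally likely classes and one prototype per class.
Then, for any prototypes, any linear transformation and any $t$,
\[
\PROB\{\tilde g_t=Y\}\le\sqrt{\frac{2(d+1)}M}+\frac4M.
\]
In the same example the class means are distinct and the observations are bounded.
So the rule in Section 4 of \cite{AGW}, which adds up the squared distances to the class means, has an exponentially small error probability.

\section{Classification by convex cells}

In a fixed dimension, the quadratic order persists for arbitrary convex cells.
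The proof uses the halving argument familiar from Davenport--Schinzel sequences, see Sharir and Agarwal \cite{SA}.

\begin{theorem}\label{convex}
In (\ref{ex}), let $\bc_j=(j,j^2,\dots,j^d)$, and let $\rho$ be small enough.
If $g$ is constant on each cell of a partition into $K$ convex sets and satisfies (\ref{cond}), then
\[
K\ge2^{-d}\left(\binom M2-2M(\log_2(2M))^d\right).
\]
\end{theorem}

\begin{proof}
Say that two sets of integers alternate on $s$ points if there are $j_1<\dots<j_s$ with the odd-numbered terms in one set and the even-numbered terms in the other.
Associate with each cell the set of those $j$ for which it meets $B_j$.

Any $d+2$ centers $\bc_{j_1},\dots,\bc_{j_{d+2}}$, $j_1<\dots<j_{d+2}$, have a unique affine dependence up to scaling.
Its coefficients $1/\prod_{k\ne i}(j_i-j_k)$ alternate in sign.
For small $\rho$, the signs are the same for any points chosen from the corresponding balls.
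The convex hull of the odd-numbered points then meets that of the even-numbered ones.
Hence the sets associated with two different cells do not alternate on $d+2$ points.

We claim that $K$ subsets of $\{1,\dots,2^m\}$, no two of which alternate on $e+2$ points, have total size at most $2^eK+2^mm^e$, where $0^0=1$.
Empty sets can be discarded.
For $e=0$, either there is at most one set, or all the sets are the same singleton, and the claim holds.

Let $e\ge1$. Each singleton contributes $1\le2^e$.
Assign every other set to the smallest dyadic interval $J$ that contains it, and let $K_J$ be the number of sets assigned to $J$.
These sets meet both halves of $J$.
So their left parts do not alternate on $e+1$ points, because such an alternation could be extended into the right half. The same holds for their right parts.
By induction on $e$, their total size is at most $2^eK_J+|J|m^{e-1}$.
Summation over the $m$ levels of dyadic intervals proves the claim.

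Now take $e=d$ and $m=\lceil\log_2M\rceil$, and apply Theorem \ref{low}a.
\end{proof}

Together with Theorem \ref{up}, this shows that the worst-case number of convex cells is of order $M^2$ for each fixed $d$.
We have not determined its dependence on $d$, nor closed the gap between $d$ and $d+1$ in Theorem \ref{proto}.
For $d=1$, convex cells are intervals, the leading constant is exact, and densities are not needed.

\begin{prop}
Any $M$ pairwise distinct nonatomic probability measures on $[0,1]$ admit a strictly envy-free division with at most $M(M+7)/2$ cuts.
For some such measures, even with smooth positive densities, at least $M(M-3)/2$ cuts are needed.
\end{prop}

\begin{proof}
Let $F$ be the distribution function of the average of the measures.
It is continuous, and the images of the measures under $F$ have densities bounded by $M$.
The images are distinct, because the $j$-th one gives mass $\nu_j([0,x])$ to $[0,F(x)]$.
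Apply Theorem \ref{up}a with $d=1$ and take preimages under $F$; the preimage of an interval is an interval.

For the lower bound, use Theorem \ref{treelow} with balls inside $(0,1)$, smooth $\varphi_j$, uniform $f_0$ and $\beta<1$.
A division with $K-1$ cuts is a tree classifier with $K$ leaves, so (\ref{size}) applies with $D=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZY}
S. Aeeneh, N. Zlatanov and J. Yu.
New bounds on the accuracy of majority voting for multi-class classification.
arXiv:2309.09564, 2023.

\bibitem{AGW}
H. Afser, L. Gy\"orfi and H. Walk.
Repeated observations for classification.
arXiv preprint, July 2023.

\bibitem{Alo}
N. Alon.
Splitting necklaces.
{\em Advances in Mathematics}, 63:247--253, 1987.

\bibitem{Bar}
J. B. Barbanel.
{\em The Geometry of Efficient Fair Division}.
Cambridge University Press, 2005.

\bibitem{BELS}
S. Barman, S. Ebadian, M. Latifian and N. Shah.
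Fair division with market values.
arXiv:2410.23137, 2024.

\bibitem{Bri}
G. W. Brier.
Verification of forecasts expressed in terms of probability.
{\em Monthly Weather Review}, 78:1--3, 1950.

\bibitem{DGL}
L. Devroye, L. Gy\"orfi and G. Lugosi.
{\em A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem{GRSZ}
Z. Gao, C. Ries, H. U. Simon and S. Zilles.
Preference-based teaching.
{\em Journal of Machine Learning Research}, 18, 2017.

\bibitem{JJSY}
Z. Jank\'o, A. Jo\'o, E. Segal-Halevi and S. M. Yuen.
On connected strongly-proportional cake-cutting.
In {\em Proceedings of ECAI}, 2024.

\bibitem{KRS}
Y. Kawase, B. Roy and M. A. Sanpui.
Exact cut complexity of equal-length proportional cake cutting.
arXiv:2610.19733, 2026.

\bibitem{SA}
M. Sharir and P. K. Agarwal.
{\em Davenport--Schinzel Sequences and Their Geometric Applications}.
Cambridge University Press, 1995.

\bibitem{Str}
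W. Stromquist.
How to cut a cake fairly.
{\em American Mathematical Monthly}, 87:640--644, 1980.

\bibitem{Whi}
W. Whiteley.
A matroid on hypergraphs, with applications in scene analysis and geometry.
{\em Discrete \& Computational Geometry}, 4:75--95, 1989.

\bibitem{Woo}
D. R. Woodall.
Dividing a cake fairly.
{\em Journal of Mathematical Analysis and Applications}, 78:233--247, 1980.

\end{thebibliography}

\end{document}
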